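# A Half-Derivative Threshold for Learning Area-Preserving Flows from One Gaussian Scalar

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffeomorphic neural operator forecasts a transported scalar by composing it with a learned map. A scalar does not register motion along its own level sets, so a perfect forecast need not contain the correct particle trajectories. We determine when incompressibility removes this ambiguity. Let $u$ be a Gaussian field of smoothness $\alpha>1$ on the two-dimensional torus, and let $s>1$. If $s>\alpha-\frac12$, then almost surely every area-preserving $C^s$ diffeomorphism $\varphi$, even one that depends on $u$, is determined within this class by the single pair $(u,u\circ\varphi)$. If $s<\alpha-\frac12$, it is not. Without the area constraint, uniqueness fails for all $s<\alpha$. For $\alpha-\frac12<s<\alpha$ we prove Hölder stability on bounded sets of maps, with exponents that are optimal when $\alpha>\frac32$. In this range, adding a Jacobian term to the training loss makes the true flow its only zero. For $\alpha>2$, the same threshold holds for symplectic maps of tori of every even dimension, while in dimension three or more volume preservation gives no uniqueness for $s<\alpha$.

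## 1 Introduction

Neural operators learn the evolution of a physical field from pairs of snapshots [1, 2]. For transported fields, Taylor, Bihlo and Nave [3] proposed to learn a lift $\mathcal K$ into the diffeomorphism group and to forecast by $u\mapsto u\circ\mathcal K(u)$, following the characteristic mapping method [4]. Such a model promises more than a forecast. If $\mathcal K(u)$ is the true backward flow map, then it also gives the particle trajectories and transports tracers that were never observed.

The obstacle, identified in [3], is the stabilizer of the field. If $u\circ\chi=u$, then $\mathcal K(u)$ and $\chi\circ\mathcal K(u)$ give the same forecast. The theory in [3] therefore works with a measurable choice among the possible lifts, and it controls only the error in the field. We ask whether a physical constraint can single out the true lift.

### 1.1 Recovering a flow from transported fields

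The invisibility of motion along level sets is the aperture problem of optical flow [5]. It is also the basic difficulty of tracer inversion in oceanography [6]. Two kinds of remedy have been studied.

**Additional Measurements.** Sharma, Rypina, Musgrave and Haller [7] reconstruct a planar incompressible velocity from one diffusive scalar, given the velocity on a curve transverse to its contours. Borggaard, Glatt-Holtz and Krometis [8] prove Bayesian consistency for a steady incompressible flow observed through two diffusive scalars whose initial gradients are independent almost everywhere. They raise the question of what a single scalar determines. Botvinick-Greenhouse and Yang [9] use embedding theorems to identify a diffeomorphism from its action on finitely many densities.

**Separation of Scales.** Scalar imaging velocimetry [10] originated in the observation that the velocity can be estimated when it varies more slowly than the scalar. In a similar regime, Anderes and Chatterjee [11] recover a fixed smooth deformation of a non-differentiable isotropic Gaussian field, up to a rigid motion, from the deformed field alone.

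Neither remedy applies when there is one scalar and the flow is no smoother than that scalar. This is the situation for the surface quasi-geostrophic (SQG) equation [12], where the flow also depends on the scalar. It is also the situation of any learner whose maps are allowed to be rougher than its data. Incompressibility does not appear to help, since the Hamiltonian flow of $u$ preserves both $u$ and area.

### 1.2 Contributions

We show that incompressibility does help, and by a precise amount. Let $u$ be a Gaussian field of smoothness $\alpha>1$ on a torus, and consider maps of class $C^s$ with $s>1$. The following statements hold almost surely.

| Maps | Setting | Determined by $(u,u\circ\varphi)$ | Not determined |
|---|---|---|---|
| unconstrained (elementary) | $d\ge2$ | not treated here | $s<\alpha$ |
| area-preserving | $d=2$ | $s>\alpha-\frac12$ | $s<\alpha-\frac12$ |
| symplectic | $d$ even, $\alpha>2$ | $s>\alpha-\frac12$ | $s<\alpha-\frac12$ |
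| volume-preserving | $d\ge3$, $\alpha>2$ | not treated here | $s<\alpha$ |

For $d=2$ and $\max(1,\alpha-\frac12)<s<\alpha$, we bound the error in the map by explicit powers of the errors in the field and in the Jacobian, uniformly on bounded sets of maps. Both powers are optimal for $\alpha>\frac32$. In this range the field loss always has spurious zeros. Once a Jacobian term is added, every bounded sequence of lifts whose loss tends to zero converges to the true flow.

The uniqueness proofs compare the number of independent perturbations of the field with the metric entropy of the maps. This way of counting goes back to Kolmogorov and Tikhomirov [13] and is related to prevalence arguments [14]. The new point is that conservation of area, or of travel time, reduces the count to the restriction of the map to a hypersurface. The counterexamples use the cancellation of a random field along curves and surfaces. Gains of regularity from averaging are familiar in regularization by noise [15], and Colombo, Hess-Childs and Rowan [16] study the effective regularity of random velocity fields along trajectories. The volume-preserving counterexample uses Moser's flow [17] one scale at a time, in the spirit of Rivière and Ye [18].

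**Organization.** Section 2 defines the fields and maps and poses the problem. Section 3 states the results and explains the threshold. Section 4 discusses limitations. The proofs for Section 3 are in Appendix A.

## 2 Background and Motivation

### 2.1 Fields and Maps

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. For maps into $\mathbb T^d$, the quantity $\|\varphi-\psi\|_\infty$ is the supremum of the flat distance.

**Definition 1.** A *Gaussian field of smoothness* $\alpha>1$ is a random function
$$u=\bar u+\sum_{k\in\mathbb Z^d}\lambda_k\omega_ke_k,\qquad c|k|^{-\alpha-d/2}\le\lambda_k\le C|k|^{-\alpha-d/2}\quad(k\ne0). \tag{1}$$
Here $\bar u$ is smooth and deterministic, $(e_k)$ is the real trigonometric orthonormal basis, the $\omega_k$ are independent standard normal variables, and $\lambda_0\ge0$.

Almost surely $u\in C^\beta$ for every $\beta<\alpha$. The class includes the laws $\mathcal N(0,(\tau^2-\Delta)^{-\alpha-d/2})$ commonly used to generate training data [1]. It also includes any smooth field plus an arbitrarily small multiple of such a sample. From now on, $u$ denotes a field of this kind and $\mu$ denotes its law.

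For $s>1$ and $R\ge2$, let $\mathcal D^s_R$ be the set of orientation-preserving $C^1$ diffeomorphisms with
$$\|D\varphi\|_{C^{s-1}}\le R,\qquad \|D(\varphi^{-1})\|_{C^{s-1}}\le R .$$
Matrices carry the operator norm, and for integer $s$ we mean maps of class $C^{s-1,1}$. These sets are compact in $C^1$. A product of two elements of $\mathcal D^s_R$ lies in $\mathcal D^s_{R'}$ with $R'=R'(R,s,d)$, so the union $\mathcal D^s$ over $R$ is a group.

We write $J\varphi=\det D\varphi$, and we denote by $\mathcal D^s_{\rm vol}$ the subgroup with $J\varphi=1$. For even $d$, $\mathcal D^s_{\rm symp}$ is the subgroup preserving $\sum_j dx_{2j-1}\wedge dx_{2j}$.

### 2.2 The Identification Problem

**Problem 1.** *Given a subgroup $\mathcal G\subset\mathcal D^s$, decide whether the pair $(u,u\circ\varphi)$ determines $\varphi\in\mathcal G$, and find the modulus of continuity of the reconstruction.*

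For an active scalar, the flow is a function of $u$. The exceptional set of fields must therefore be independent of $\varphi$, which leads to the following definition.

**Definition 2.** A field $u$ is *rigid* in $\mathcal G$ if the identity is the only $\chi\in\mathcal G$ with $u\circ\chi=u$. It is *flexible* in $\mathcal G$ if there are such maps $\chi\neq\mathrm{id}$ arbitrarily close to the identity in $C^s$.

Rigidity says that $\varphi\mapsto u\circ\varphi$ is injective on all of $\mathcal G$. It passes from $u$ to every later snapshot $u\circ\varphi$ with $\varphi\in\mathcal G$, although these need not be Gaussian. The next observation is elementary.

**Lemma 1.** *If $1<s<\alpha$, then $u$ is almost surely flexible in $\mathcal D^s$.*

*Proof.* Take $\beta\in(s,\alpha)$. Near a point where $\partial_du\ne0$, the functions $(x_1,\dots,x_{d-1},u)$ form a $C^\beta$ chart. In this chart, take the flow of a smooth compactly supported multiple of the first coordinate field. These maps preserve $u$. They are bounded in $C^\beta$ and tend uniformly to the identity as time tends to zero, so they converge in $C^s$. ∎

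## 3 Identifiability of Diffeomorphic Lifts

### 3.1 Area-Preserving Flows

**Theorem 2.** *Let $d=2$, $\alpha>1$ and $s>1$.*

*(i) If $s>\alpha-\frac12$, then $u$ is almost surely rigid in $\mathcal D^s_{\rm vol}$.*

*(ii) If $s<\alpha-\frac12$, then $u$ is almost surely flexible in $\mathcal D^s_{\rm vol}$.*

Part (i) follows from a stability estimate which does not require either map to preserve area exactly. Put
$$p=\frac{2s-2\alpha+1}{2\alpha-s},\qquad q=\frac{2s-2\alpha+1}{2\alpha-s-1}.$$

**Theorem 3.** *Let $d=2$, $\max(1,\alpha-\frac12)<s<\alpha$, $R\ge2$ and $p',q'>0$.*

*(i) If $p'<p$ and $q'<q$, then almost surely there is a finite $C(u)$ such that, for all $\varphi,\psi\in\mathcal D^s_R$,*
$$\|\varphi-\psi\|_\infty\le C(u)\Big(\|u\circ\varphi-u\circ\psi\|_\infty^{p'}+\|J\varphi-J\psi\|_\infty^{q'}\Big). \tag{2}$$

*(ii) Let $\alpha>\frac32$. If $p'>p$, then almost surely (2) fails for every constant, even among area-preserving maps. If $q'>q$, then almost surely it fails even among pairs with $u\circ\varphi=u\circ\psi$.*

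The estimate is global. It allows large deformations and includes the critical points of $u$. It also applies to compressible flows when an initially uniform density is observed together with the scalar.

**Origin of the Threshold.** The following count motivates the proof. Suppose that $\chi$ nearly preserves $u$ and area, and moves a square $Q$ of size $a$ off itself. Cut $Q$ along level curves into about $aN$ strips of width $1/N$. Each strip must have nearly the same area as the part of $\chi(Q)$ between the same two levels.

The field has an independent fluctuation in each strip, of amplitude $b\approx a^{-1/2}N^{-\alpha-1/2}$. This fluctuation changes the area of the strip by $ab$. The map can respond only by moving the curve $\chi(\partial Q)$. A $C^s$ curve can move by $N^{-s}$ independently at the end of each strip, which changes an area by $N^{-s-1}$. This is insufficient once $aN^{2s-2\alpha+1}\gg1$, and such an $N$ exists precisely when $s>\alpha-\frac12$. At the first such scale, $b\approx a^{1/p}$ and $Nb\approx a^{1/q}$.

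### 3.2 Higher Dimensions

In the plane, the symplectic and volume constraints coincide. The next theorem shows that the half derivative comes from the symplectic structure.

**Theorem 4.** *Let $\alpha>2$ and $s>1$.*

*(i) Let $d$ be even. Almost surely, $u$ is rigid in $\mathcal D^s_{\rm symp}$ if $s>\alpha-\frac12$, and flexible in $\mathcal D^s_{\rm symp}$ if $s<\alpha-\frac12$.*

*(ii) Let $d\ge3$ and $s<\alpha$. Almost surely, $u$ is flexible in $\mathcal D^s_{\rm vol}$.*

In both cases a symmetry must compensate for fluctuations of $\nabla u$, which has smoothness $\alpha-1$. The symplectic construction averages these fluctuations along Hamiltonian orbits and gains half a derivative. The volume-preserving construction can average over two-dimensional pieces of a level set, and it gains a full derivative.

### 3.3 Consequences for Operator Learning

Let $d=2$, and let $U_0$ be a Borel set of initial data. Suppose that on $U_0$ the evolution operator has the form $\Phi(u)=u\circ\varphi_u$, where $\varphi_u\in\mathcal D^s_R$ preserves area and depends measurably on $u$.

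This covers the active scalars
$$\partial_t\theta+v\cdot\nabla\theta=0,\qquad v=\nabla^\perp(-\Delta)^{-\nu}\theta,\qquad \tfrac12\le\nu\le1,$$
which range from SQG to Euler. Fix a non-integer $\beta\in(s,\alpha)$, and take for $U_0$ the data whose solution exists and stays in a fixed ball of $C^\beta$ up to the forecast time. The map $\theta\mapsto v$ is bounded on $C^\beta$, so the flow maps lie in some $\mathcal D^s_R$.

Fix $R'\ge R$. A *lift* is a measurable map $\mathcal K:U_0\to\mathcal D^s_{R'}$. Its field loss and Jacobian loss are
$$\mathcal L(\mathcal K)=\int_{U_0}\|u\circ\mathcal K(u)-\Phi(u)\|_{L^2}^2\,d\mu,\qquad \mathcal J(\mathcal K)=\int_{U_0}\|J\mathcal K(u)-1\|_{L^2}^2\,d\mu .$$

**Corollary 5.** *In this setting, let $\max(1,\alpha-\frac12)<s<\alpha$.*

*(i) If $R'$ is large enough, there is a lift with $\mathcal L(\mathcal K)=0$ and $\mathcal K(u)\ne\varphi_u$ for almost every $u\in U_0$.*

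*(ii) If lifts $\mathcal K_j$ satisfy $\mathcal L(\mathcal K_j)+\mathcal J(\mathcal K_j)\to0$, then*
$$\int_{U_0}\|\mathcal K_j(u)-\varphi_u\|_\infty^2\,d\mu\to0 .$$

*(iii) Let $0<p'<p$. After removing a set of arbitrarily small measure from $U_0$, there is a constant $C$ such that all remaining $u,w$ satisfy*
$$\|\varphi_u-\varphi_w\|_\infty\le C\big(\|u-w\|_\infty+\|\Phi(u)-\Phi(w)\|_\infty\big)^{p'} .$$

The term $\mathcal J$ needs no additional data. By (ii), a lift with small combined loss also transports any continuous tracer accurately. By (iii), the true lift is a Hölder function of the snapshot pair on sets of nearly full measure.

## 4 Conclusion

For Gaussian data of smoothness $\alpha>1$ on the two-dimensional torus, one pair of snapshots identifies an area-preserving $C^s$ flow, $s>1$, when $s>\alpha-\frac12$, and fails to do so when $s<\alpha-\frac12$. In the range $\alpha-\frac12<s<\alpha$, the physical constraint therefore changes what can be learned from the data.

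**Limitations.** We do not settle the endpoint $s=\alpha-\frac12$, the optimality of $p$ and $q$ for $\alpha\le\frac32$, or higher dimensions for $\alpha\le2$. The learned maps must obey a uniform $C^s$ bound. Corollary 5 describes lifts with small loss, and does not assert that a given training procedure finds them. Band-limited data, as used in the Euler experiments of [3], lie outside (1). Every non-constant smooth planar field is flexible, because its Hamiltonian flow is smooth.

**Outlook.** When trajectories matter, the results suggest giving the training data a power-law spectral tail and controlling the Jacobian of the lift. The optimal statistical rates under the area constraint, with noise or finite sampling, are a natural next question.

## Appendix A. Proofs for Section 3

### A.1 Preliminaries

Adding an independent Gaussian constant to $u$ does not affect Theorems 2–4, so we assume $\lambda_0>0$. Then the derivatives of $u$ at a point, of orders less than $\alpha$, have a joint density that is bounded uniformly in the point. In particular, the critical set of $u$ is almost surely nowhere dense.

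Let $u_n$ be the sum (1) truncated to $|k|\le2^n$, and let $\delta_n=u_{n+1}-u_n$. The field $\delta_n$ is independent of $u_n$. By Bernstein's inequality and a union bound, a centered Gaussian trigonometric polynomial of degree $M$ and pointwise variance at most one exceeds $t$ in supremum norm with probability at most $CM^de^{-ct^2}$. Hence, almost surely, for all $\beta<\alpha$ and $j\ge0$,
$$\|\delta_n\|_{C^j}\le C_{j,\beta}(u)\,2^{n(j-\beta)}. \tag{3}$$

We use two deterministic facts.

**Interpolation.** Let $f_n$ be smooth functions on boxes with sides at least $c2^{-n}$. Suppose that $\|f_n\|_\infty\le C2^{-nr}$ with $r>0$, and that $\|f_n\|_{C^j}\le C_j2^{nj}$ for all $j$. Rescaling by $2^n$ and interpolating with a large $j$ gives
$$\|f_n\|_{C^\tau}\le C2^{n(\tau-r')}\qquad\text{for all }\tau\ge0,\ r'<r. \tag{4}$$

**Entropy.** A bounded set in $C^s([0,1]^k)$ can be partitioned into $\exp(C\eta^{-k/s})$ classes of uniform diameter at most $\eta$ [13]. On an interval of length $a\le1$, we subtract the Taylor polynomial, discretize its coefficients and rescale the remainder. For $\eta\le\frac12$, the number of classes is then at most
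$$\exp\big(Ca\eta^{-1/s}+C\log(1/\eta)\big). \tag{5}$$

The first lemma extracts independent perturbations whose shapes may depend on a coarse version of the field.

**Lemma 6.** *Let $\beta\in(1,\alpha)$ be a non-integer and let $N\ge1$. On an extension of the probability space there is a smooth random field $\tilde u$ with the following properties.*

*(a) Outside an event of probability $Ce^{-N^c}$, the bound $\|u\|_{C^\beta}\le L$ implies, for integers $j\ge0$,*
$$\|u-\tilde u\|_{C^j}\le C_LN^{j-\beta}\quad(j<\beta),\qquad \|\tilde u\|_{C^j}\le C_{L,j}N^{j-\beta}\quad(j>\beta).$$

*(b) Let $h_1,\dots,h_m$ be smooth functions depending measurably on $\tilde u$. Suppose that they have disjoint supports of volume at most $AV$, and that $\|h_i\|_{C^j}\le AN^j$ for $j\le\lceil\alpha+d/2\rceil$. Then, conditionally on $\tilde u$, the field $u$ has the law of*
$$u_g=u'+b\sum_{i=1}^mg_ih_i,\qquad b=c_AN^{-\alpha-d/2}V^{-1/2},$$
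*where $g$ is a standard Gaussian vector independent of the field $u'$.*

*Proof.* For a small constant $c$, we have $\mu_k:=c(N+|k|)^{-\alpha-d/2}\le\lambda_k$. So $u=u^{(1)}+u^{(2)}$ with independent Gaussian summands, where $u^{(2)}$ is centered and has coefficients $\mu_k$. Apply the tail bound above to the block $|k|\le N$ and to the higher dyadic blocks. This gives $\|u^{(2)}\|_\infty\le CN^{-\beta}$ outside an event of probability $Ce^{-N^c}$.

Let $\tilde u=\rho*u^{(1)}$, where $\rho$ is a mollifier at scale $1/N$ that reproduces polynomials of degree less than $\beta$. Since $\tilde u=\rho*u-\rho*u^{(2)}$, part (a) follows.

For (b), condition on $u^{(1)}$. If $h=\sum t_ih_i$, disjointness of the supports gives
$$\sum_k\mu_k^{-2}\langle h,e_k\rangle^2\le CN^{2\alpha+d}\sum_{j\le\lceil\alpha+d/2\rceil}N^{-2j}\|\nabla^jh\|_{L^2}^2\le C_AN^{2\alpha+d}V|t|^2 .$$
Thus $t\mapsto b\sum t_ih_i$ is a contraction into the Cameron–Martin space of $u^{(2)}$. The covariance of $b\sum g_ih_i$ is therefore dominated by that of $u^{(2)}$, and this field splits off as an independent Gaussian summand. ∎

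We will combine this with the fact that a unit cube in $\mathbb R^m$ has standard Gaussian measure at most $2^{-m}$.

**Lemma 7.** *Let $\nu$ be a positive measure on $\mathbb T^d$ with $\nu(B(x,r))\le Ar^k$ for all balls, and let $f\in L^2(\nu)$. Suppose that both depend measurably on $u_n$, and that at each level $n$ we are given $2^{O(n)}$ such pairs. Then for $\beta<\alpha$ and $j\in\{0,1\}$, almost surely, all pairs at all large levels satisfy*
$$\Big|\int f\,\nabla^j\delta_n\,d\nu\Big|\le2^{n(j-\beta-k/2)}\|f\|_{L^2(\nu)} .$$

*Proof.* A trigonometric polynomial $P$ of degree at most $2^{n+1}$ is reproduced by a rapidly decaying kernel at scale $2^{-n}$. By the Cauchy–Schwarz inequality,
$$\int|P|^2d\nu\le CA2^{n(d-k)}\|P\|_{L^2}^2 .$$
The coefficients of $\delta_n$ are $O(2^{-n(\alpha+d/2)})$. By duality, given $u_n$, the integral in the statement is centered Gaussian with standard deviation at most $C_A2^{n(j-\alpha-k/2)}\|f\|_{L^2(\nu)}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

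When the geometric constants are random, we apply Lemma 7 for each integer bound $A$, setting $f=0$ on the $u_n$-measurable event that the bound fails. Continuous parameters are restricted to grids of mesh $2^{-Mn}$ with $M$ large. In our applications the quantities being estimated have Lipschitz constants $2^{O(n)}$, so the bounds extend off the grids.

**Lemma 8.** *(a) If $\alpha>2$, or if $d=2$ and $\alpha>\frac32$, then almost surely $u$ has a nonempty level set without critical points.*

*(b) Let $d=2$ and $\vartheta>\min(\alpha,2)-1$. Almost surely, every ball of sufficiently small radius $r$ contains a point where $|\nabla u|\ge r^\vartheta$.*

*Proof.* (a) Fix a rational level $E$ and a grid of mesh $\delta$. Let $d=2$ and $\|u\|_{C^{3/2}}\le L$. A critical point at level $E$ forces $|u-E|\le C_L\delta^{3/2}$ and $|\nabla u|\le C_L\delta^{1/2}$ at some grid point. This has probability $O(\delta^{-2}\delta^{5/2})$, which tends to zero. For $\alpha>2$, the $C^2$ norm gives $O(\delta^{-d}\delta^{2+d})$. So all rational levels are regular, and a non-constant field attains one of them.

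(b) Let $\alpha>2$ and $2<\beta<\min(\alpha,3)$. The same argument bounds the probability of a common zero of $\nabla u$ and $\nabla^2u$, on the event $\|u\|_{C^\beta}\le L$, by $O(\delta^{-2}\delta^2\delta^{3(\beta-2)})$. So there is almost surely no common zero. By compactness, $\sup_{B(x,r)}|\nabla u|\ge cr$ uniformly in $x$.

Let $\alpha\le2$. In a fixed ball of radius $r$, place $m\asymp(rN)^2$ disjoint bumps $h_i=\zeta(N(x-x_i))$, where $N=r^{-1-\epsilon}$ and $\nabla\zeta(0)\ne0$. Lemma 6(b) applies with $b\asymp N^{-\alpha}$. For small $c$, the conditions $|\nabla u(x_i)|\le cN^{1-\alpha}$ confine $g$ to a unit cube, so they have probability at most $2^{-m}$. These probabilities are summable over dyadic $r$ and over a grid of centers of mesh $r$. Take $\epsilon$ so small that $(1+\epsilon)(\alpha-1)<\vartheta$. ∎

### A.2 Section 3.1

*Proof (of Theorem 3(i) and Theorem 2(i)).* Passing to $\chi=\varphi\circ\psi^{-1}$ and enlarging $R$, we may assume that $\psi=\mathrm{id}$. Choose $\epsilon>0$ with $(1+\epsilon)p'\le p$ and $(1+\epsilon)q'\le q$. Then choose $\beta\in(1,\min(\alpha,2))$ and $\vartheta$ with
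$$\min(\alpha,2)-1<\vartheta<(1+\epsilon)(\beta-1). \tag{6}$$

Fix an integer $L$, and put $\sigma=2s-2\alpha+1\in(0,1)$. For small dyadic $a$, set
$$N=Ka^{-1/\sigma},\qquad b=c_0a^{-1/2}N^{-\alpha-1/2},\qquad m=\lfloor aN/40\rfloor .$$
The constant $c_0$ will come from Lemma 6. We will then choose a small $c_1$, and finally a large $K$. Note that $aN$ grows like a power of $1/a$, and that
$$b\asymp a^{1/p},\qquad Nb\asymp a^{1/q}. \tag{7}$$

A *cell* consists of a point $x_0\in\mathbb T^2$ and a vector $\xi$, both on the lattice of mesh $a^2$, such that $\kappa:=|\xi|\in[a^{\beta-1},2L]$. Take orthonormal coordinates $(t,y)$ centered at $x_0$, with $y$ increasing along $\xi$, and let $Q=[-a,a]^2$. Call $u$ *bad* for the cell if $\|u\|_{C^\beta}\le L$, if $|\nabla u-\xi|\le\kappa/100$ on $2Q$, and if there is a *witness* $\chi\in\mathcal D^s_R$ with
$$\chi(Q)\cap Q=\emptyset,\qquad\|u\circ\chi-u\|_\infty\le c_1b,\qquad\|J\chi-1\|_\infty\le c_1Nb . \tag{8}$$

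We claim that this event has probability at most $C\exp(-a^{-c})$. In Steps 1–4, $a$ is sufficiently small and the constants do not depend on $K$ or $c_1$. We repeatedly use
$$Nb/\kappa\le CN^{1-\beta}/\kappa\le C(aN)^{1-\beta}=o(1). \tag{9}$$

**Step 1: perturbations along level curves.** Take $\tilde u$ from Lemma 6 and discard the exceptional event in (a). If $u$ is bad, then (9) gives
$$|\nabla\tilde u-\xi|\le\kappa/50\ \text{ on }2Q,\qquad\|\tilde u\|_{C^j}\le\kappa N^{j-1}\quad(2\le j\le\lceil\alpha+1\rceil).$$
Condition on such a $\tilde u$. For $1\le i\le m$, define
$$E_i=\tilde u(x_0)+4i\kappa/N,\qquad S_i=\{x\in2Q:|\tilde u(x)-E_i|\le2\kappa/N\}.$$
Each $S_i$ lies in $\{|y|\le a/4\}$. It meets every vertical segment of $2Q$ in an interval of length comparable to $1/N$.

Fix a nonzero $F\in C_c^\infty(-1,1)$. Let $w\ge0$ be a standard cutoff at scale $a$, supported inside $Q$ and equal to one on $\frac12Q$. Put
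$$h_i=w\,F'\big(N(\tilde u-E_i)/\kappa\big).$$
These functions satisfy Lemma 6(b) with $V=a/N$, which gives the amplitude $b$ above.

Condition also on $u'$. Let $G$ be the set of $g\in\mathbb R^m$ for which $u_g$ is bad and $\|u_g-\tilde u\|_\infty\le C_LN^{-\beta}$. It remains to bound the Gaussian measure of $G$. All the fields $u_g$ agree outside $Q$.

**Step 2: weighted areas determine $g$.** Define
$$f_{i,g}=F\big(N(u_g-E_i)/\kappa\big),\qquad Z_i(g)=\int_Qf_{i,g}\,dx .$$
Then
$$\partial_{g_j}Z_i=\frac{Nb}{\kappa}\int_Q F'\big(N(u_g-E_i)/\kappa\big)\,F'\big(N(\tilde u-E_j)/\kappa\big)\,w\,dx .$$
On the convex hull of $G$, we have $N\|u_g-\tilde u\|_\infty/\kappa=o(1)$. For $i\ne j$, the two arguments of $F'$ differ by at least $4-o(1)$, so the integral vanishes. For $i=j$, it equals
$$\int wF'\big(N(\tilde u-E_i)/\kappa\big)^2dx+o(a/N)\ge ca/N .$$
Integrating along a segment, we obtain
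$$|Z_i(g)-Z_i(g')|\ge c\,\frac{ab}{\kappa}\,|g_i-g_i'|\qquad(g,g'\in G). \tag{10}$$

**Step 3: a witness nearly conserves these areas.** Let $g\in G$ have witness $\chi$. By (8) and (9), both $f_{i,g}$ and $f_{i,g}\circ\chi$ vanish on $2Q\setminus S_i$. Also,
$$\int_{\chi(Q)}f_{i,g}\,dx=\int_Q(f_{i,g}\circ\chi)\,J\chi\,dx .$$
Since $|S_i|\le Ca/N$ and $\kappa\le2L$, we get
$$\Big|Z_i(g)-\int_{\chi(Q)}f_{i,g}\,dx\Big|\le C\,\frac aN\Big(\frac N\kappa\,c_1b+c_1Nb\Big)\le Cc_1\frac{ab}\kappa . \tag{11}$$

**Step 4: only the boundary values of the witness matter.** Put $\eta=c_1aNb$, so that $\eta=o(a)$. Suppose that $g,g'\in G$ have witnesses $\chi,\chi'$ which differ by at most $\eta$ on $\partial Q$. Both images of $Q$ avoid $Q$, so $f_{i,g}=f_{i,g'}$ on their union.

Both images lie in a small disc. A point at distance more than $\eta$ from $\chi(\partial Q)$ has the same winding number with respect to the two boundary curves. So the symmetric difference of $\chi(Q)$ and $\chi'(Q)$ lies within $\eta$ of $\chi(\partial Q)$.

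Consider the part of this symmetric difference where $f_{i,g}\ne0$. Its preimage under $\chi$ lies in $S_i$ and within $R\eta$ of $\partial Q$. It therefore lies within $R\eta$ of the two vertical sides, and has area at most $C\eta/N=Cc_1ab$. Thus
$$\Big|\int_{\chi(Q)}f_{i,g}\,dx-\int_{\chi'(Q)}f_{i,g'}\,dx\Big|\le Cc_1\frac{ab}\kappa .$$
With (10) and (11), this gives $|g_i-g_i'|\le Cc_1$ for all $i$. Fix $c_1$ so that $Cc_1\le1$.

**Step 5: counting.** Partition $\mathcal D^s_R$ into classes of diameter at most $\eta$ on $\partial Q$. By Step 4, the vectors $g\in G$ with a witness in a given class lie in a unit cube. Since $\eta=c_0c_1K^{\sigma/2}N^{-s}$, the bound (5) shows that the Gaussian measure of $G$ is at most
$$2^{-m}\exp\big(CK^{-\sigma/(2s)}aN+C\log N\big).$$
For large $K$ and small $a$, this is at most $e^{-caN}$. The claim follows.

There are $a^{-O(1)}$ cells at scale $a$. By the Borel–Cantelli lemma, almost surely, for each $L$, the field is bad for no cell at any sufficiently small scale.

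**Step 6: conclusion.** Fix such a sample, satisfying also Lemma 8(b), and take $L\ge\|u\|_{C^\beta}$. Let $\chi\in\mathcal D^s_R$, and suppose that $D=\|\chi-\mathrm{id}\|_\infty>0$ is attained at $x_*$. Put $r=\min(r_*,D/(2R+2))$, where $r_*$ is small and depends on the sample but not on $\chi$. Then $r\ge c(u)D$, and $\chi$ moves the ball $B(x_*,r)$ off itself.

Choose $x_1\in B(x_*,r/2)$ with $|\nabla u(x_1)|\ge(r/2)^\vartheta$, and choose a dyadic $a\asymp r^{1+\epsilon}$. By (6), $La^{\beta-1}=o(|\nabla u(x_1)|)$. Rounding $(x_1,\nabla u(x_1))$ to the lattice therefore gives a cell with $Q\subset B(x_*,r)$ and $|\nabla u-\xi|\le\kappa/100$ on $2Q$.

The field is not bad for this cell, so one of the two inequalities in (8) fails. By (7),
$$\|u\circ\chi-u\|_\infty\ge c(u)D^{(1+\epsilon)/p}\qquad\text{or}\qquad\|J\chi-1\|_\infty\ge c(u)D^{(1+\epsilon)/q}.$$
Since $D\le1$, this proves (2).

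For Theorem 2(i), lower $s$ if necessary so that $\max(1,\alpha-\frac12)<s<\alpha$, and apply (2) for every integer $R$. ∎

*Proof (of Theorem 2(ii) and Theorem 3(ii)).* In both statements, $\alpha>\frac32$ and $s<\alpha$. Choose $s<s''<s'<\beta<\alpha$ with $\beta>\frac32$.

**Step 1: an annulus of level curves.** Let $\Gamma$ be a component of a regular level set, given by Lemma 8(a). Take a smooth vector field along which $u$ strictly increases near $\Gamma$. Flow along it from a smooth closed curve that is $C^1$-close to $\Gamma$, and reparametrize the flow lines by integrating the area density. This gives smooth coordinates $(t,y)\in\mathbb T^1\times[-y_*,y_*]$ with area element $dt\,dy$ and $\partial_yu>0$. If the curve is close enough to $\Gamma$, a compact interval $\Lambda$ with nonempty interior lies strictly between the values of $u$ on the two boundary circles.

These conditions on $u$ are open in the coordinate map. By separability, the coordinates and $\Lambda$ can be taken from a fixed countable family. We may therefore regard them as deterministic.

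For $E\in\Lambda$ and $n\ge n_0$, define $y(t,E)$ and $y_n(t,E)$ by $u(t,y)=E$ and $u_n(t,y_n)=E$. Put $z_n=y_{n+1}-y_n$. By (3) and implicit differentiation,
$$\|z_n\|_\infty\le C2^{-n\beta},\qquad\|y_n\|_{C^j}\le C_j2^{n(j-1)}\quad(j\ge1).$$
Expand the identity $u_{n+1}(t,y_n+z_n)=u_n(t,y_n)$. Using $\|u_n\|_{C^2}\le C2^n$ and $\|\delta_n\|_{C^1}\le C2^{n(1-\beta)}$, we find
$$z_n=-\frac{\delta_n}{\partial_yu_n}(t,y_n)+O\big(2^{n(1-2\beta)}\big). \tag{12}$$

We deduce that, for all $E\in\Lambda$ and all intervals $I$ of length at most one,
$$\Big|\int_Iz_n(t,E)\,dt\Big|\le C2^{-n(\beta+1/2)}|I|^{1/2}. \tag{13}$$
For $|I|\le2^{-n}$, this follows from the uniform bound on $z_n$. For longer intervals, apply Lemma 7 with $k=1$ to the first term of (12). The remainder is admissible because $\beta>\frac32$.

**Step 2: removing slow oscillations.** Put $\sigma'=\max(0,2s'-2\beta+1)<1$ and $\ell_n=2^{-n\sigma'}$. Then
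$$2^{-n(\beta+1/2)}\ell_n^{1/2}\le2^{-n(s'+1)}. \tag{14}$$
Let $a>0$ be small. If $\ell_n\le a$, let $r_n$ be the convolution of $z_n$ in $t$ with a standard mollifier supported in $[-\ell_n,\ell_n]$. Otherwise let $r_n=0$. Set $\hat y=y-\sum_nr_n$.

If $\sigma'=0$, then $\hat y=y$. If $\sigma'>0$, integration by parts and (13) give
$$\|r_n\|_\infty\le C2^{-n(\beta+1/2)}\ell_n^{-1/2}=C2^{-n(2\beta-s')}.$$
Summing over $n$ and using (4), we get, for every $\epsilon>0$,
$$\|\hat y-y\|_\infty\le Ca^{(2\beta-s')/\sigma'},\qquad\|\partial_E(\hat y-y)\|_\infty\le Ca^{(2\beta-s'-1)/\sigma'-\epsilon}. \tag{15}$$
In both cases, $\hat y$ is bounded in $C^{s''}$ and $\partial_E\hat y\ge c>0$, uniformly for small $a$.

**Step 3: regularity of the travel time.** Consider
$$H_n(t,E,T)=\int_t^{t+T}(z_n-r_n)(t',E)\,dt',\qquad|T|\le\max(a,\ell_n).$$
If $\ell_n>a$, this is an integral of $z_n$ over an interval of length at most $\ell_n$. If $\ell_n\le a$, it is an average of differences of two such integrals. In either case, (13) and (14) give $\|H_n\|_\infty\le C2^{-n(s'+1)}$.

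Also $\|H_n\|_{C^j}\le C_j2^{nj}$ and $\ell_n\ge2^{-n}$, so (4) applies. Hence
$$\mathcal T(t,E,T):=\int_t^{t+T}\partial_E\hat y\,dt'=\int_t^{t+T}\partial_Ey_{n_0}\,dt'+\sum_{n\ge n_0}\partial_EH_n$$
is bounded in $C^{s''}$ on $\{|T|\le a\}$, uniformly in $a$. Moreover $c\le\partial_T\mathcal T\le C$.

Fix a small nonzero smooth function $f\ge0$, compactly supported in the interior of $\Lambda$. The equation $\mathcal T(t,E,T)=af(E)$ has a solution $T(t,E)\asymp af(E)$. By the implicit function theorem, this solution is bounded in $C^{s''}$.

Let $\Xi(t,E)=(t+T(t,E),E)$. On each circle, $\Xi$ advances every point by the same amount with respect to the measure $\partial_E\hat y\,dt$. It therefore preserves $\partial_E\hat y\,dt\,dE$.

**Step 4: the maps.** Let $\hat Y(t,E)=(t,\hat y)$ and $Y(t,E)=(t,y)$. Define
$$\chi_a=\hat Y\circ\Xi\circ\hat Y^{-1},\qquad\chi_a^\sharp=Y\circ\Xi\circ Y^{-1},$$
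and extend both by the identity. Both are bounded in $C^{s''}$, and their uniform distance from the identity is comparable to $a$. So they tend to the identity in $C^s$, and eventually lie in $\mathcal D^s_2$.

The map $\chi_a$ preserves area. Since $u\circ\hat Y=E+O(\|\hat y-y\|_\infty)$, it satisfies
$$\|u\circ\chi_a-u\|_\infty\le C\|\hat y-y\|_\infty .$$
The map $\chi_a^\sharp$ preserves $u$. It also preserves the measure with density $(\partial_E\hat y/\partial_Ey)\circ Y^{-1}$, so
$$\|J\chi_a^\sharp-1\|_\infty\le C\|\partial_E(\hat y-y)\|_\infty .$$

If $s<\alpha-\frac12$, choose the parameters with $s'\le\beta-\frac12$. Then $\hat y=y$, and Theorem 2(ii) follows.

If $s>\alpha-\frac12$, let $s'\downarrow s$, $\beta\uparrow\alpha$ and $\epsilon\downarrow0$. The exponents in (15) tend to $1/p$ and $1/q$. For suitable parameters, the pairs $(\chi_a,\mathrm{id})$ violate (2) as $a\to0$ when $p'>p$. The pairs $(\chi_a^\sharp,\mathrm{id})$ do so when $q'>q$. ∎

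### A.3 Section 3.2

Write $X_u$ for the Hamiltonian vector field of $u$, with first component $\partial_2u$. Since $\alpha>2$, this field is $C^1$.

*Proof (of Theorem 4(i), rigidity).* Let $s>\alpha-\frac12$, and fix $2<\beta<\min(\alpha,3)$. A symplectic $C^1$ map $\chi$ with $u\circ\chi=u$ satisfies $D\chi\,X_u=X_u\circ\chi$. It therefore maps orbits to orbits and preserves their time parametrization.

If $\chi\ne\mathrm{id}$, then it moves some non-critical rational point, which we take as the origin. After a symplectic signed permutation of the coordinates, $\partial_2u>0$ there. Write $x=(x_1,x')$ and
$$Q=[-a,a]\times[-10L^2a,10L^2a]^{d-1}.$$
By countability, it suffices to show that the following event is null for fixed integers $L,R$ and small rational $a=a(L)$ or less:

- $\|u\|_{C^\beta}\le L$, and $\partial_2u\ge1/L$ on $Q$;
- some symplectic $\chi\in\mathcal D^s_R$, which we again call a witness, preserves $u$ and satisfies $\chi(Q)\cap Q=\emptyset$.

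We keep $a$ fixed and let $N\to\infty$.

**Perturbations.** Condition on a field $\tilde u$ from Lemma 6 that is compatible with this event and with the bounds in (a). Its orbits starting on $\{-a\}\times[-a,a]^{d-1}$ cross $Q$ as graphs over $x_1$ and stay away from the lateral faces. By Gronwall's inequality, we can choose $m\asymp N^{d-1}$ starting points whose graphs $x'=\gamma_i(x_1)$ stay $5/N$ apart. These graphs satisfy $|\partial^j\gamma_i|\le C_jN^{j-1}$ for $j\ge1$.

Put
$$h_i(x)=w(x_1)\,\zeta\big(N(x'-\gamma_i(x_1))\big).$$
Here $0\le w\le1$ is a standard cutoff supported in $(-a,a)$ and equal to one on $[-a/2,a/2]$. The function $\zeta(x')$ is smooth, is supported in the ball of radius two, and equals $x_2$ on the unit ball. Lemma 6(b) applies with $V=N^{1-d}$ and $b\asymp N^{-\alpha-1/2}$. Condition on $u'$.

**Crossing times determine $g$.** Work on the convex set of $g$ defined by
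$$\|u_g\|_{C^\beta}\le L,\qquad\partial_2u_g\ge1/L\ \text{ on }Q,\qquad\|u_g-\tilde u\|_{C^1}\le C_LN^{1-\beta}.$$
The orbit of $u_g$ from the $i$th starting point is a graph $\gamma_{i,g}$ within $O(N^{1-\beta})=o(1/N)$ of $\gamma_i$. It therefore avoids the supports of the $h_j$ with $j\ne i$. Along it, $\partial_2h_i=Nw$ and $|\nabla h_i|\le C_LN$. The variational equation gives $|\partial_{g_i}\gamma_{i,g}|\le C_LaNb$.

The crossing time is
$$T_i(g)=\int_{-a}^a\frac{dx_1}{\partial_2u_g(x_1,\gamma_{i,g}(x_1))}.$$
It satisfies $\partial_{g_j}T_i=0$ for $j\ne i$. For $a$ small in terms of $L$,
$$-\partial_{g_i}T_i\ge L^{-2}aNb-C_La^2Nb\ge\tfrac12L^{-2}aNb. \tag{16}$$

**Boundary values determine crossing times.** Suppose that $g,g'$ have witnesses $\chi,\chi'$ which differ by at most $\eta$ on the faces $\{x_1=\pm a\}$ of $Q$. Let $x(t)$ and $z(t)$ be the orbits of $u_g$ and $u_{g'}$ from the $i$th starting point. By symmetry, assume that $T:=T_i(g)\le T_i(g')$.

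For $t\le T$, the curves $\chi(x(t))$ and $\chi'(z(t))$ lie outside $Q$, where $u_g=u_{g'}$. They solve the same Lipschitz equation and start within $\eta$ of each other. So $|\chi(x(T))-\chi'(z(T))|\le C\eta$.

The point $x(T)$ lies on the exit face, so we may replace $\chi$ by $\chi'$ in this inequality. It follows that $|x(T)-z(T)|\le C\eta$, and hence $T_i(g')-T\le C\eta$. Take $\eta=c_1Nb$, with $c_1$ small and independent of $N$. Then (16) gives $|g_i-g_i'|\le1$ for all $i$.

**Counting.** The faces have dimension $d-1$, and $\eta\asymp N^{-(\alpha-1/2)}$. By the entropy bound, the event has probability at most
$$Ce^{-N^c}+2^{-m}\exp\big(CN^{(d-1)(\alpha-1/2)/s}\big).$$
This tends to zero because $s>\alpha-\frac12$. ∎

*Proof (of Theorem 4(i), flexibility).* Choose $\beta\in(2,\alpha)$ and $s<s'<\beta-\frac12$. By Lemma 8(a), there is a compact interval $\Lambda$ of attained regular values with nonempty interior. Cover $u^{-1}(\Lambda)$ by finitely many rational boxes, on a neighborhood of each of which some component of $X_u$ is bounded away from zero. We consider initial points in these boxes and times $|t|\le t_0$, with $t_0$ small.

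Let $\phi^t_n$ be the flow of $X_{u_n}$, and put $z_n=\phi^t_{n+1}-\phi^t_n$. The $u_n$ converge in $C^2$, so
$$\dot z_n=DX_{u_n}(\phi_n^t)\,z_n+X_{\delta_n}(\phi^t_n)+o(1)|z_n| ,$$
uniformly as $n\to\infty$. Variation of constants gives, for large $n$,
$$\sup_{t,x}|z_n|\le2\sup_{t,x}\Big|\int_0^tD\phi_n^{t-\tau}(\phi_n^\tau x)\,X_{\delta_n}(\phi_n^\tau x)\,d\tau\Big| .$$

Along each of these orbit segments, one coordinate is monotone with speed bounded below. Lemma 7 with $k=j=1$ therefore bounds the right side by $C2^{-n(\beta-1/2)}$. The variational equations give $\|z_n\|_{C^j}\le C_j2^{nj}$, jointly in $(t,x)$. By (4), the flow $\phi^t(x)$ of $X_u$ is jointly $C^{s'}$ on these sets.

Let $f\ne0$ be smooth and compactly supported in the interior of $\Lambda$. The maps
$$\chi_\tau(x)=\phi^{\tau f(u(x))}(x)$$
form the Hamiltonian flow of a function of $u$. They are symplectic, preserve $u$, and differ from the identity for small $\tau\ne0$. They are bounded in $C^{s'}$, so they tend to the identity in $C^s$ as $\tau\to0$. ∎

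*Proof (of Theorem 4(ii)).* Choose $s<s'<\beta<\alpha$ with $\beta>2$. Work in a small rational box where $\partial_du>0$. Use coordinates $(w,\xi,y)\in\mathbb R^2\times\mathbb R^{d-3}\times\mathbb R$. On a suitable box of parameters $(w,\xi,E)$, write the level sets of $u$ and $u_n$ as graphs $y(w,\xi,E)$ and $y_n(w,\xi,E)$. The differences $z_n=y_{n+1}-y_n$ satisfy (12) and the bounds preceding it, by the same computation.

Let $\zeta(w)$ be a cutoff equal to one on a smaller box, and define
$$U_n(w,\xi,E)=\frac1{2\pi}\int\frac{w-w'}{|w-w'|^2}\,\zeta(w')\,z_n(w',\xi,E)\,dw'.$$
Then $\operatorname{div}_wU_n=z_n$ on the smaller box, and $\|U_n\|_{C^j}\le C_j2^{nj}$. We claim that $\|U_n\|_\infty\le C2^{-n(\beta+1)}$. There are three contributions.

- On $|w-w'|\le2^{-n}$, the bound follows from $\|z_n\|_\infty\le C2^{-n\beta}$.
- On the complement, the kernel has $L^2$ norm $O(\sqrt n)$. Lemma 7, with $k=2$ and an exponent between $\beta$ and $\alpha$, bounds the contribution of the first term of (12).
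- The remainder in (12) contributes $O(2^{n(1-2\beta)})$, which suffices because $\beta>2$.

By (4), the fields $V_n=\partial_EU_n$ satisfy $\|V_n\|_{C^j}\le C2^{n(j-r)}$ for every $r<\beta$.

Put $\varrho_n=\partial_Ey_n$. Then $\varrho_n\ge c>0$, $\|\varrho_n\|_{C^j}\le C_j2^{nj}$, and $\varrho_{n+1}-\varrho_n=\operatorname{div}_wV_n$. Let $\Psi_n$ be the time-one map, in the variable $w$, of the vector field
$$-\frac{V_n}{(1-\tau)\varrho_n+\tau\varrho_{n+1}},\qquad0\le\tau\le1 .$$
The interpolated density solves the continuity equation for this field. So $\Psi_n$ fixes $(\xi,E)$ and carries the density $\varrho_n$ to $\varrho_{n+1}$. Taking $r>s'$ gives $\sum_n\|\Psi_n-\mathrm{id}\|_{C^{s'}}<\infty$.

For large $n_0$, the compositions $\Psi_n\circ\dots\circ\Psi_{n_0}$ therefore converge on a still smaller box to a $C^{s'}$ embedding $\Theta$ close to the identity. It carries $\varrho_{n_0}$ to $\partial_Ey$. Follow $\Theta$ by the map $(w,\xi,E)\mapsto(w,\xi,y(w,\xi,E))$. The result is a $C^{s'}$ chart in which $u=E$ and the volume has the smooth density $\varrho_{n_0}$.

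In this chart, take the flow of $\varrho_{n_0}^{-1}\nabla_w^\perp f$, where $f$ is a nonzero smooth function with compact support. This flow preserves $E$ and the volume. Transfer it to $\mathbb T^d$ and extend it by the identity. The resulting maps preserve $u$ and volume, are nontrivial for small nonzero times, and tend to the identity in $C^s$. ∎

### A.4 Section 3.3

*Proof (of Corollary 5).* (i) The sets $\{\chi\in\mathcal D^s_2:u\circ\chi=u\}$ are nonempty and compact in $C^1$, and their graph is closed. By the measurable maximum theorem [19, Theorem 18.19], there is a measurable choice $\chi_u$ maximizing $\|\chi-\mathrm{id}\|_\infty$ on this set. By Lemma 1, $\chi_u\ne\mathrm{id}$ almost surely. Take $\mathcal K(u)=\chi_u\circ\varphi_u$.

(ii) Every subsequence has a further subsequence along which both $L^2$ errors tend to zero for almost every $u\in U_0$. For fixed $u$, the functions $u\circ\mathcal K_j(u)$ and $J\mathcal K_j(u)$ are equicontinuous, so both errors tend to zero uniformly. Theorem 3(i) gives $\|\mathcal K_j(u)-\varphi_u\|_\infty\to0$. These distances are bounded by one, so dominated convergence applies.

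(iii) Remove the set where the constant $C(u)$ in (2) exceeds a large number. For the remaining $u,w$, apply (2) to the field $u$ and the area-preserving maps $\varphi_u,\varphi_w$, and use
$$\|u\circ\varphi_u-u\circ\varphi_w\|_\infty\le\|\Phi(u)-\Phi(w)\|_\infty+\|u-w\|_\infty .\qquad∎$$
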